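# Local Convergence Under Summable Perturbations of Amalgamated Projection Methods for Subanalytic Sets, Without Convexity or Transversality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Butnariu, Davidi, Herman and Kazantsev proved that amalgamated (string-averaging) projection methods solve consistent convex feasibility problems in $\mathbb R^n$ despite summable perturbations. We extend their theorem to nonconvex sets. For finitely many closed subanalytic sets, in particular semialgebraic ones, the iterates converge to a common point whenever the starting point is close enough to the intersection and the total perturbation is small enough. No transversality or further regularity is needed. Strings and weights may change at every step, provided that each set receives infinite total weight. If the sets are also star-shaped about a common point, convergence holds for all starting points and all summable perturbations. The result is formulated so that it contains the convex theorem. Its proof uses a Lipschitz stratification to construct one function that is locally decreased by all the projections.

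**Index Terms**

Nonconvex feasibility, string averaging, alternating projections, perturbation resilience, subanalytic set, Lipschitz stratification.

## I. Introduction

In a *consistent feasibility problem* we are given closed sets $C_1,\dots,C_m\subseteq\mathbb R^n$ with

$$C:=\bigcap_{i=1}^m C_i\neq\emptyset, \tag{I.1}$$

and we seek a point of $C$. Butnariu, Davidi, Herman and Kazantsev [9] showed that, for convex sets, every amalgamated projection method finds such a point even when its iterates are perturbed summably. Our aim is to remove the convexity assumption.

Let $P_i(x)$ be the set of points of $C_i$ nearest to $x$. For an *index vector* $\omega=(\omega_1,\dots,\omega_p)$ with entries in $\{1,\dots,m\}$, an *$\omega$-string from $x$* is a sequence

$$y_0=x,\qquad y_l\in P_{\omega_l}(y_{l-1}),\quad 1\le l\le p. \tag{I.2}$$

Its *end* is $y_p$ and its *energy* is $\sum_l\|y_l-y_{l-1}\|^2$. An *amalgamator* $(\Omega,w)$ is a finite set of index vectors with positive weights that add up to one. It defines the set $\mathbf P(x)$ of all averages $\sum_\omega w(\omega)y_\omega$, where $y_\omega$ is the end of an $\omega$-string from $x$. This is the string-averaging scheme of [11].

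We allow a different amalgamator $(\Omega_k,w_k)$, with operator $\mathbf P_k$, at each step. Writing $\Omega_{k,i}$ for the index vectors of $\Omega_k$ that contain $i$, we require only

$$\sum_{k=0}^\infty\ \sum_{\omega\in\Omega_{k,i}}w_k(\omega)=\infty,\qquad 1\le i\le m, \tag{I.3}$$

a condition of the type used in [1]. It holds in the setting of [9], where the amalgamator is fixed and involves every index. It also holds for successive projections in any order that uses each set infinitely often.

A set is *subanalytic* if it is locally the projection of a bounded set described locally by finitely many real analytic equations and inequalities [8]. All semialgebraic sets are subanalytic. A set is *star-shaped about $z$* if it contains the segment from $z$ to each of its points.

Call the family $C_1,\dots,C_m$ *tame* if every $z\in\mathbb R^n$ is the center of a closed ball $B$ such that the sets $C_i\cap B$ containing $z$ are either all subanalytic or all star-shaped about $z$. Every family of closed subanalytic sets is tame. So is every family of closed convex sets, or of finite unions of them. A family mixing the two kinds need not be.

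**Theorem.** *Let $C_1,\dots,C_m$ be a tame family of closed sets with nonempty intersection $C$. Let the amalgamators satisfy (I.3), let $\beta_k\ge0$ with $\sum_k\beta_k<\infty$, and let $\{v^k\}$ be bounded. Consider any sequence satisfying*

$$x^0\in\mathbb R^n,\qquad x^{k+1}\in\mathbf P_k(x^k+\beta_kv^k),\quad k\in\mathbb N. \tag{I.4}$$

*(a) For every $z\in C$ and $\varepsilon>0$ there is a $\delta>0$, depending only on the sets, $z$ and $\varepsilon$, such that if*

$$\|x^0-z\|+\sum_k\beta_k\|v^k\|\le\delta,$$

*then the sequence stays within $\varepsilon$ of $z$ and converges to a point of $C$.*

*(b) If the sequence has a cluster point in $C$, then it converges to that point.*

*(c) If all the sets are star-shaped about one common point, then the sequence converges to a point of $C$, whatever $x^0$ is.*

Convex sets are star-shaped about every point of $C$, so (c) contains the theorem of [9]. Later extensions of that theorem treat variable strings, Hilbert spaces, rates and infinitely many operators [5], [6], [12]. They rely on quasi-nonexpansiveness, which projections onto nonconvex sets lack.

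For nonconvex sets, local linear convergence is known under regularity assumptions on the way the sets meet [13], [15], [19], and local convergence is known for finite unions of convex sets [14]. The closest results that we know of for tangential intersections are the following.

- Noll and Rondepierre [22] proved local convergence of alternating projections between two subanalytic sets, one of which satisfies a Hölder regularity condition.
- Drusvyatskiy, Ioffe and Lewis [15] proved, for two closed semialgebraic sets of which one is bounded, that the distance of the iterates to the intersection tends to zero locally. That result does not give convergence of the iterates. Part (b) supplies it.
- The Kurdyka–Łojasiewicz method gives convergence of regularized alternating projections and of averaged projections [2], [3]. It needs an objective function that the algorithm decreases. No such function is at hand for cycles through three or more sets; compare [4].

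To our knowledge, the subanalytic case of (a) is new even for unperturbed alternating or cyclic projections. We give no rate of convergence for the iterates and no explicit value of $\delta$.

Section II contains the proof. Section III illustrates the construction and the role of the hypotheses, and Section IV describes applications.

## II. Proof of the Theorem

The convex proof rests on the decrease of $\|x-z\|^2$ for $z\in C$. We construct a substitute for this function in Claim 6 and deduce convergence in Claim 7. Claims 1–5 prepare the subanalytic case. Their main tool, Lipschitz stratification, has been applied to subgradient sequences in [18].

Let $B$ be the closed ball of radius $1/2$ about $0$, and let finitely many compact subanalytic sets $A_i\subseteq B$ be given. The set $S=\{0\}\cup\bigcup_i\partial A_i$ is compact, subanalytic and of dimension less than $n$. We use three published facts.

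**(F1)** *Lipschitz stratification* (introduced by Mostowski [20], and proved in this setting by Parusiński [23]; see also [21]). There are compact subanalytic sets

$$\emptyset=S^{-1}\subseteq S^0\subseteq\dots\subseteq S^{n-1}=S$$

with the following properties. Each $S^j\setminus S^{j-1}$ is empty or a smooth $j$-dimensional submanifold, whose components are called *strata*. The sets $\{0\}$ and $\partial A_i$ are unions of strata. There is a constant $K_0$ such that, if $1\le j<n$ and $Z$ is compact with $S^{j-1}\subseteq Z\subseteq S^j$, then every $\lambda$-Lipschitz vector field on $Z$ tangent to the strata extends to a $K_0\lambda$-Lipschitz field on $S^j$ tangent to the strata.

**(F2)** *Uniform finiteness* [8, Theorem 3.14]. There is an integer $N_0$ that bounds the number of connected components of the intersection of any $S^j$ with any affine subspace of $\mathbb R^n$.

**(F3)** *Uniformization and normal crossings* [8, Theorem 0.1 and Corollary 4.9]. Given a compact subanalytic set $Z\subseteq\mathbb R^d$ and finitely many analytic functions $g$ on $\mathbb R^d$, there is an analytic map $\pi$ from a compact analytic manifold onto $Z$ with this property: near each point there are coordinates in which every $g\circ\pi$ is either identically zero or a monomial times a nonvanishing analytic function.

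Put $S^n=\mathbb R^n$ and $d_j(x)=d(x,S^j)$ for $0\le j\le n$. For $q\in S^j\setminus S^{j-1}$, let $T_q$ be the tangent space of this manifold at $q$, let $\Pi_q$ be the orthogonal projection onto $T_q$, and let $N_q=I-\Pi_q$. Set $\varrho(q)=d_{j-1}(q)$ if $j\ge1$, and $\varrho(q)=1$ if $j=0$.

A field $W:\mathbb R^n\to\mathbb R^n$ is *tangent* if $W(q)\in T_q$ for all $q$. Such a field vanishes on the finite set $S^0$, which contains $0$. We write $L(s)=\log(1/s)$, with $0\cdot L(0)=0$. Constants implied by $O(\cdot)$ do not depend on the points, scales or paths under consideration.

Let $q\in S^j\setminus S^{j-1}$, $j\ge1$, and $v\in T_q$. Start from the field that is zero on $S^{j-1}$ and equals $v$ at $q$. Extend it to $S$ by repeated use of (F1), and then to $\mathbb R^n$ by Kirszbraun's theorem. For a fixed constant $K\ge1$, this gives a tangent field $W$ with

$$W(q)=v,\qquad \operatorname{Lip}W\le K\|v\|/\varrho(q). \tag{II.1}$$

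Since $N_yW(y)=0$, it follows that

$$\|N_y\Pi_q\|\le K\|y-q\|/\varrho(q),\qquad y,q\in\mathbb R^n. \tag{II.2}$$

When $\dim T_y=\dim T_q$, the left side equals $\|\Pi_y-\Pi_q\|$.

**Claim 1:** *There is a $c_0\in(0,1)$ such that the following hold for $q\in S^j\setminus S^{j-1}$.*

*(i) If $1\le j<n$, there is a set $F_q$ of at most $N_0$ points such that, for $0<r\le c_0\varrho(q)$, every $y\in S^j$ with $\|y-q\|\le2r$ lies within $24Kr^2/\varrho(q)$ of $F_q+T_q$.*

*(ii) For $0\le j\le n$, the function $b(q,r)=\sup_{\|x-q\|\le r}|d_j(x)-d(x,q+T_q)|$ satisfies*

$$\int_0^{c_0\varrho(q)}b(q,r)\,\frac{dr}{r^2}=O(1). \tag{II.3}$$

Take $c_0$ smaller than $1/(12K)$ and than half the distance between any two distinct points of $S^0$. For $j=0$ and $j=n$ the integrand vanishes.

Let $1\le j<n$ and $\varrho=\varrho(q)$. In the open ball $B'$ of radius $\varrho/(2K)$ about $q$, the set $S^j$ is a relatively closed submanifold, and $\|\Pi_y-\Pi_q\|\le1/2$ at its points $y$. Hence each $v\in T_q$ has a unique lift $\tilde v(y)\in T_y$ with $\Pi_q\tilde v(y)=v$, and

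$$\|\tilde v(y)\|\le2\|v\|,\qquad \|\tilde v(y)-v\|\le2K\|v\|\,\|y-q\|/\varrho .$$

Suppose that $r\le c_0\varrho$, $\|y-q\|\le2r$ and $\|v\|\le2r$. The integral curve of $\tilde v$ from $y$ stays within $6r$ of $q$ up to time one, and so exists up to that time. Its end $y'\in S^j$ satisfies

$$\Pi_q(y'-y)=v,\qquad \|y'-y-v\|\le24Kr^2/\varrho,\qquad\|y'-q\|\le6r. \tag{II.4}$$

Let $F_q=S^j\cap B'\cap(q+T_q^\perp)$. Its points are isolated, because $\Pi_q$ is a local diffeomorphism on $S^j\cap B'$. By (F2) there are at most $N_0$ of them. Choosing $v=\Pi_q(q-y)$ in (II.4) gives $y'\in F_q$ and proves (i).

Now let $\|x-q\|\le r$. Applying (II.4) with $y=q$ and $v=\Pi_q(x-q)$ bounds $d_j(x)-d(x,q+T_q)$ from above. Applying it to a point $y$ of $S^j$ nearest to $x$, with $v=\Pi_q(q-y)$, bounds the opposite difference. Together they give

$$b(q,r)\le\frac{24Kr^2}{\varrho}+\sum_{f\in F_q,\ \|f-q\|\le6r}\|f-q\|.$$

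Each $f$ contributes at most $6$ to the integral in (II.3). This proves Claim 1.

**Claim 2:** *There is a $C^1$ function $\Psi$ such that, for distinct $x,y\in B$ and $s=\|x-y\|$,*

$$N_y\big[\nabla\Psi(x)-\nabla\Psi(y)-L(s)(x-y)\big]=O(s). \tag{II.5}$$

*If $x-y\perp T_y$, then also*

$$\nabla\Psi(x)-\nabla\Psi(y)=L(s)(x-y)+O(s), \tag{II.6}$$

$$\Psi(x)-\Psi(y)-\langle\nabla\Psi(y),x-y\rangle=\tfrac12s^2L(s)+O(s^2). \tag{II.7}$$

*Moreover, $\Psi+K'\|\cdot\|^2$ is convex on $B$ for some constant $K'$.*

Fix a smooth probability density $\eta$ supported in the unit ball, put $\eta_r=r^{-n}\eta(\cdot/r)$, and define

$$\psi_r=\min_{0\le j\le n}\big(\tfrac12d_j^2+5jr^2\big),\qquad g_r=\eta_r*\psi_r,\qquad\Psi=\int_0^1g_r\,\frac{dr}r .$$

Since $0\le\psi_r\le5nr^2$, we have $g_r=O(r^2)$, $\nabla g_r=O(r)$ and $\nabla^2g_r=O(1)$. In particular, $\Psi$ is $C^1$.

Fix $y\in B$, choose points $q_j\in S^j$ nearest to $y$, and put $d_{-1}(y)=1$. If $r>0$ and $d_j(y)\le r<d_{j-1}(y)$, then $q_j\notin S^{j-1}$, and we set $\Pi(r)=\Pi_{q_j}$. We show that

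$$\int_0^1\Big(\sup_{\|x'-y\|\le r}\|\nabla^2g_r(x')-I+\Pi(r)\|+\|N_y\Pi(r)\|\Big)\frac{dr}r=O(1). \tag{II.8}$$

Choose $\kappa\ge6/c_0$ with $(\kappa-2)^2\ge10(n+1)$. The expression in parentheses is bounded, so the intervals $[d_{j-1}(y)/\kappa,\,d_{j-1}(y)]$ contribute $O(1)$.

It remains to treat $d_j(y)\le r\le d_{j-1}(y)/\kappa$. Here $\varrho(q_j)\ge d_{j-1}(y)/2$. By (II.2), the second term is at most $2Kr/d_{j-1}(y)$, which contributes $O(1)$.

On the ball of radius $2r$ about $y$ we have $d_j\le3r$, and $d_l\ge(\kappa-2)r$ for $0\le l<j$. So the minimum defining $\psi_r$ is attained at the index $j$ throughout this ball. There $\psi_r$ differs by at most $3r\,b(q_j,3r)$ from the quadratic function

$$\tfrac12d(\cdot,q_j+T_{q_j})^2+5jr^2,$$

whose Hessian is $I-\Pi(r)$. The first term in (II.8) is therefore $O(b(q_j,3r)/r)$. Since $3r\le c_0\varrho(q_j)$, (II.3) finishes the proof of (II.8).

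Let $H=\int_s^1(I-\Pi(r))\,dr/r$, a positive semidefinite symmetric matrix. The scales $r<s$ contribute $O(s)$ to $\nabla\Psi$. Hence (II.8) gives, for $\|x'-y\|\le s$,

$$\nabla\Psi(x')-\nabla\Psi(y)=H(x'-y)+O(s),\qquad N_yH=L(s)N_y+O(1).$$

This proves (II.5), and transposing the second relation proves (II.6). Integration along the segment from $y$ to $x$ shows that the left side of (II.7) always equals $\frac12\langle H(x-y),x-y\rangle+O(s^2)$. This yields (II.7) when $x-y\perp T_y$. In general it yields a lower bound $-K's^2$, and hence the convexity assertion. Claim 2 follows.

**Claim 3:** *For any list of at most $n+1$ points $q_a\in S$, there are vectors $V_a\in T_{q_a}$ such that, for all $a,a'$,*

$$V_a-V_{a'}=L(\|q_a-q_{a'}\|)(q_a-q_{a'})+O(\|q_a-q_{a'}\|). \tag{II.9}$$

We may fix the length of the list and the dimensions $j_a=\dim T_{q_a}$, since there are finitely many possibilities. Apply (F3) to $Z=\prod_aS^{j_a}$ and to the coordinate functions of all differences $q_a-q_{a'}$. Cover the resulting manifold by finitely many compact coordinate cubes. On each of them, every pulled-back function $g$ is zero or has the form $t^\alpha u(t)$, with $u$, $1/u$ and $\nabla u$ bounded.

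Take a preimage $t$ of the given list, and let $\xi$ be the tangent vector at $t$ with components $t_lL(|t_l|)$. These components are bounded. If $g(t)\ne0$, then

$$dg(\xi)=g\Big(\sum_{l:\,\alpha_l>0}\alpha_lL(|t_l|)+O(1)\Big)=gL(|g|)+O(|g|).$$

If $g(t)=0$, the monomial form gives $dg(\xi)=0$.

Put $(V_a)_a=d\pi(\xi)$. The manifold $\prod_a(S^{j_a}\setminus S^{j_a-1})$ is open in $Z$, so $\pi$ maps a neighborhood of $t$ into it. Thus $V_a\in T_{q_a}$. Finally, if $g$ is a coordinate of a vector of norm $s$, then $|g|\,|L(|g|)-L(s)|\le s$. This gives (II.9) and proves Claim 3.

**Claim 4:** *There is a Lipschitz field $Y$ on $\mathbb R^n$ such that $\nabla\Psi+Y$ is tangent.*

We achieve tangency on $S^j$ by induction on $j$. For $j=0$, take a Lipschitz field equal to $-\nabla\Psi$ on the finite set $S^0$.

Suppose that $1\le j<n$ and that $X=\nabla\Psi+Y$ is tangent at all points of $S^{j-1}$. It suffices to show that $\nu(x)=N_xX(x)$ is Lipschitz on $S^j$, because we can then subtract a Lipschitz extension of $\nu$ from $Y$. Note that $\nu=0$ on $S^{j-1}$.

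Let $x\in S^j\setminus S^{j-1}$ and $x'\in S^j$. Put $q_0=x$. As long as $q_l\notin S^0$, let $q_{l+1}$ be a point of $S^{\dim T_{q_l}-1}$ nearest to $q_l$. The process ends at some $q_e\in S^0$ with $1\le e\le j$, and

$$\|q_l-q_{l+1}\|=\varrho(q_l),\qquad q_l-q_{l+1}\perp T_{q_{l+1}}.$$

Apply Claim 3 to $q_0,\dots,q_e,x'$, obtaining $V_0,\dots,V_e,V'$, and set $Z_l=X(q_l)-V_l$. The logarithmic terms in (II.6) and (II.9) cancel, so

$$Z_l-Z_{l+1}=O(\varrho(q_l)). \tag{II.10}$$

Also $Z_l\in T_{q_l}$ for $l\ge1$, and $Z_e=0$.

For $l=e,\dots,1$ we construct a tangent field $W_l$ with $W_l(q_l)=Z_l$ and Lipschitz constant $O(1)$. Take $W_e=0$. Given $W_{l+1}$, the vector $Z_l-W_{l+1}(q_l)$ belongs to $T_{q_l}$ and is $O(\varrho(q_l))$ by (II.10). Adding to $W_{l+1}$ the field that (II.1) provides for this vector gives $W_l$.

Now set

$$R=X(x)-V_0-W_1(x),\qquad R'=X(x')-V'-W_1(x').$$

Then $\nu(x)=N_xR$ and $\nu(x')=N_{x'}R'$, while $R=O(\varrho(x))$ by (II.10). In particular, $\nu=O(d_{j-1})$ on all of $S^j$.

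Put $s=\|x-x'\|$. If $s\ge\varrho(x)/2$, the last bound gives $\nu(x)-\nu(x')=O(s)$. Otherwise $x'\notin S^{j-1}$, and

$$\nu(x)-\nu(x')=(N_x-N_{x'})R+N_{x'}(R-R').$$

The first term is $O(s)$ by (II.2). The second is $O(s)$ by (II.9) and by (II.5) with $y=x'$. This proves Claim 4.

The field $Y$ need not be a gradient, so we must control its circulation. Define the continuous function

$$h(x,v)=\sup\{|\langle W(x),v\rangle|:\ W\text{ tangent},\ \operatorname{Lip}W\le1\}.$$

It is a seminorm in $v$, and $h(x,v)\le\|x\|\,\|v\|$. For a polygonal path $\gamma$, we use three quantities:

- $\mathcal H(\gamma)=\int h(\gamma,\dot\gamma)\,dt$;
- $\operatorname{rad}\gamma$, the largest distance of a point of $\gamma$ from its initial point;
- $\mathcal A(\gamma)$, the supremum of $|\oint\langle W,dx\rangle|$ over all $1$-Lipschitz fields $W$, tangent or not, where the loop is $\gamma$ closed by its chord.

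Subtracting a constant from $W$ shows that

$$\mathcal A(\gamma)\le2\operatorname{rad}\gamma\cdot\operatorname{length}\gamma. \tag{II.11}$$

The next claim implies that the squared displacement of a string is bounded by a multiple of its energy. For linear subspaces, estimates of that kind are due to Kirchheim, Kopecká and Müller [16], [17].

**Claim 5:** *Every polygonal path satisfies*

$$\mathcal A(\gamma)+(\operatorname{rad}\gamma)^2=O(\mathcal H(\gamma)). \tag{II.12}$$

Let $a$ be the initial point of $\gamma$, and assume $r_0=\operatorname{rad}\gamma>0$. We prove by downward induction on $j$ that, for a suitable $\epsilon_j\in(0,1/4]$, (II.12) holds whenever

$$r_0\le\epsilon_jd_{j-1}(a). \tag{II.13}$$

For $j=0$ no restriction is imposed, so that case is the claim.

For $j=n$, take $\epsilon_n=1/4$. The path stays at distance at least $r_0$ from $S$, so (II.1) gives $\mathcal H(\gamma)\ge r_0\operatorname{length}\gamma/K$. Since $r_0\le\operatorname{length}\gamma$, the result follows from (II.11).

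Assume the statement for $j+1$, and put $\epsilon=\epsilon_{j+1}$ and $r_g=2^{-g}r_0$. We divide $\gamma$ recursively into pieces, with $\gamma$ itself forming generation $0$. A piece of generation $g$ has radius at most $r_g$. It is *terminal* if $r_g\le\epsilon d_j$ at its initial point. Otherwise we cut it successively, each time at the first point at distance $r_{g+1}$ from the preceding cut. The resulting pieces form part of generation $g+1$. Call one of them *complete* if its chord has length $r_{g+1}$. All but possibly the last are complete.

Let $\Sigma$ be the sum of the squared chord lengths of all complete pieces of all generations $g\ge1$. It is finite, since generation $g$ contributes at most $r_g\operatorname{length}\gamma$.

Suppose that a piece has $\mu\ge1$ complete children, each with chord length $r$. Its chord and the chords of its children form a loop of length at most $4\mu r$ within $2r$ of its initial point. A $1$-Lipschitz field has circulation at most $8\mu r^2$ around this loop. If $\mu=0$, the piece is its own only child.

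Apply this observation recursively. Terminal pieces do not overlap and obey the induction hypothesis. By (II.11), the sum of $\mathcal A$ over the pieces of generation $g$ tends to zero as $g\to\infty$. Therefore, uniformly in $g\ge0$,

$$\sum_{\sigma\text{ of generation }g}\mathcal A(\sigma)\le O(\mathcal H(\gamma))+8\Sigma. \tag{II.14}$$

If $\gamma$ is terminal there is nothing to prove. Otherwise it has a complete child, so $r_0^2\le4\Sigma$. It thus suffices to show that $\Sigma=O(\mathcal H(\gamma))$. Put $\theta=1/(8N_0)$, and distinguish two kinds of complete pieces $\sigma$, writing $r$ for the chord length.

*First kind: some point of $\sigma$ has $d_j>\theta r$.* Starting from this point, forward or backward, we find a subpath $\sigma'$ of radius $\epsilon\theta r$. The induction hypothesis gives $r^2=O(\mathcal H(\sigma'))$. Since the parent of $\sigma$ is not terminal, on $\sigma'$ we have

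$$\theta r/2\le d_j\le(2+2/\epsilon)r .$$

Thus each parameter value of $\gamma$ lies in such subpaths for only a bounded number of generations. Pieces of the first kind contribute $O(\mathcal H(\gamma))$ to $\Sigma$.

*Second kind: $d_j\le\theta r$ on all of $\sigma$.* For $j=0$ this is impossible, because a connected set covered by $N_0$ balls of radius $\theta r$ has diameter less than $r$.

Let $j\ge1$ and $d=d_{j-1}(a)$. Let $p,p'$ be the initial and final points of $\sigma$, and let $q\in S^j$ be nearest to $p$. By (II.13), $q\notin S^{j-1}$ and $\varrho(q)\ge d/2$. For small $\epsilon_j$, Claim 1(i) shows that the connected set $N_q\sigma$ is covered by $N_0$ balls of radius $2\theta r$. Hence $\|N_q(p'-p)\|\le r/2$, and so $\|\Pi_q(p'-p)\|\ge r/2$.

By (II.1), there is a $1$-Lipschitz tangent field $W$ with $\langle W(q),p'-p\rangle\ge dr/(4K)$. Integrating it along $\sigma$ and along the chord gives, for small $\epsilon_j$,

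$$\mathcal H(\sigma)+\mathcal A(\sigma)\ge\frac{dr}{4K}-2r^2\ge\frac{dr}{8K}.$$

Multiply by $8Kr/d$ and sum over the pieces, using (II.14) and $\sum_{g\ge1}r_g\le\epsilon_jd$. Pieces of the second kind contribute at most

$$8K\epsilon_j\big(O(\mathcal H(\gamma))+8\Sigma\big)$$

to $\Sigma$. Taking $64K\epsilon_j\le1/2$, we absorb the last term and obtain $\Sigma=O(\mathcal H(\gamma))$. This proves Claim 5.

We now return to the tame family of the Theorem. In what follows, strings of length zero are allowed.

**Claim 6:** *Let $z\in\mathbb R^n$ and $J=\{i:z\in C_i\}$. There are a closed ball $B_z$ about $z$ and a Lipschitz function $\Phi$ on $B_z$, with $\Phi(z)=0$ and $\Phi(x)\ge\|x-z\|^2$, having the following property. If finitely many strings from $x$ lie in $B_z$, use only indices in $J$, and have ends $y_\omega$ and energies $E_\omega$, then*

$$\Phi\Big(\sum_\omega w(\omega)y_\omega\Big)\le\Phi(x)-\sum_\omega w(\omega)E_\omega \tag{II.15}$$

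*for all nonnegative weights with sum one.*

Suppose first that the sets are star-shaped about $z$ within a ball. If $y\in P_i(x)$ and the segment from $y$ to $z$ lies in $C_i$, then $\langle x-y,z-y\rangle\le0$. Hence

$$\|y-z\|^2\le\|x-z\|^2-\|x-y\|^2, \tag{II.16}$$

and the convex function $\Phi=\|\cdot-z\|^2$ has the required properties.

In the subanalytic case, translate and dilate so that $z=0$ and the sets $A_i=C_i\cap B$, $i\in J$, are subanalytic. For $x,y\in B$ put

$$c(x,y)=h(x,y-x)+\|y-x\|^2,\qquad D(x,y)=\Psi(y)-\Psi(x)+\langle Y(x),y-x\rangle .$$

Let $x_0,\dots,x_p\in B$. The polygon $\gamma$ through these points has $\mathcal H(\gamma)\le\sum_lc(x_{l-1},x_l)$. The integral of a $1$-Lipschitz field $W$ over a segment $[x,y]$ differs from $\langle W(x),y-x\rangle$ by at most $\|y-x\|^2/2$. So, by Claim 5, both $\|x_p-x_0\|^2$ and

$$\sum_l\langle W(x_{l-1}),x_l-x_{l-1}\rangle-\langle W(x_0),x_p-x_0\rangle$$

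are $O\big(\sum_lc(x_{l-1},x_l)\big)$. Apply this to a multiple of $Y$ and to all $1$-Lipschitz tangent fields. We obtain a constant $K_1\ge\max\{1,K'\}$, independent of $p$, such that

$$\Big|D(x_0,x_p)-\sum_lD(x_{l-1},x_l)\Big|+c(x_0,x_p)\le K_1\sum_lc(x_{l-1},x_l). \tag{II.17}$$

Set $G=D+K_1c$. By Claim 2, $G(x,\cdot)$ is convex on $B$. Define

$$\Phi(x)=\inf\sum_lG(x_{l-1},x_l),$$

where the infimum is over all finite sequences in $B$ leading from $0$ to $x$.

Since $T_0=\{0\}$, we have $Y(0)=-\nabla\Psi(0)$. Thus (II.17) and (II.7) give

$$\Phi(x)\ge D(0,x)=\tfrac12\|x\|^2L(\|x\|)+O(\|x\|^2).$$

It follows that $\Phi$ is finite, that $\Phi(0)=0$, and that $\Phi(x)\ge\|x\|^2$ near $0$. Appending one point to a sequence gives

$$\Phi(y)-\Phi(x)\le G(x,y). \tag{II.18}$$

As $G(x,y)=O(\|x-y\|)$, the function $\Phi$ is Lipschitz.

Now let $x,y\in B$ with $y\in P_i(x)$, $i\in J$, and $s=\|x-y\|>0$. Then $y\in\partial A_i$, so the stratum through $y$ lies in $C_i$, and therefore $x-y\perp T_y$. Every tangent field $W$ satisfies $\langle W(y),x-y\rangle=0$, which gives $c(x,y)\le2s^2$. By Claim 4, this orthogonality also holds for $\nabla\Psi+Y$. Hence (II.7) gives

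$$D(x,y)=-\tfrac12s^2L(s)+O(s^2).$$

Consequently, by (II.17), a string from $x$ to $y_\omega$ with step lengths $s_l$ satisfies

$$G(x,y_\omega)\le\sum_ls_l^2\big(O(1)-\tfrac12L(s_l)\big).$$

If $B_z$ is small enough, the right side is at most $-E_\omega$ for every string in $B_z$. Now (II.18) and the convexity of $G(x,\cdot)$ yield (II.15), proving Claim 6.

We record a consequence. Let $\Lambda$ be a Lipschitz constant of $\Phi$, let $\varepsilon>0$ be at most half the radius of $B_z$, and put

$$U_\varepsilon=\{x\in B_z:\Phi(x)<\varepsilon^2\}.$$

This neighborhood of $z$ lies within $\varepsilon$ of $z$. If $x\in U_\varepsilon$ and $y\in P_i(x)$ with $i\in J$, then $\|y-x\|\le\|z-x\|$. So $y\in B_z$, and (II.15) gives $y\in U_\varepsilon$. Thus strings with indices in $J$ cannot leave $U_\varepsilon$.

Moreover, suppose that $x'$ is within distance $a\le\varepsilon$ of an average of the ends of such strings from $x\in U_\varepsilon$, and let $E$ be the corresponding average energy. Then

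$$x'\in B_z,\qquad\Phi(x')\le\Phi(x)-E+\Lambda a. \tag{II.19}$$

For a sequence (I.4), write $\tilde x^k=x^k+\beta_kv^k$ and $e_k=\beta_k\|v^k\|$. Let $E_k$ be the weighted average energy of the strings used at step $k$.

**Claim 7:** *If all the strings used in (I.4) lie in a bounded set and $\sum_kE_k<\infty$, then $\{x^k\}$ converges to a point of $C$.*

Let $M$ be the diameter of the bounded set, and let $z$ be a cluster point of $\{\tilde x^k\}$. Apply Claim 6 at $z$, and take $\varepsilon$ as above, so small that also $d(z,C_i)\ge2\varepsilon$ for $i\notin J$. Let $\tau_k$ be the total weight at step $k$ of the index vectors that have an entry outside $J$.

Suppose that $\tilde x^k\in U_\varepsilon$. A string with such an index vector stays in $U_\varepsilon$ until its first index outside $J$, and then makes a step of length at least $\varepsilon$. Hence

$$\tau_k\le E_k/\varepsilon^2. \tag{II.20}$$

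Replacing these strings by strings of length zero changes the average by at most $M\tau_k$. So, for large $k$, (II.19) applies to $x=\tilde x^k$ and $x'=\tilde x^{k+1}$, with $a$ equal to

$$a_k=ME_k/\varepsilon^2+e_{k+1}.$$

The numbers $a_k$ are summable and $z$ is a cluster point. We can therefore choose $k_0$ with $\tilde x^{k_0}\in B_z$, $\sum_{k\ge k_0}a_k\le\varepsilon$ and

$$\Phi(\tilde x^{k_0})+\Lambda\sum_{k\ge k_0}a_k<\varepsilon^2.$$

By induction, $\tilde x^k\in U_\varepsilon$ for all $k\ge k_0$. Since $\varepsilon$ is arbitrarily small and $e_k\to0$, we get $x^k\to z$. Finally, (II.20) gives $\sum_k\tau_k<\infty$. By (I.3), every index belongs to $J$, that is, $z\in C$. This proves Claim 7.

To prove (a), apply Claim 6 at $z\in C$, where $J=\{1,\dots,m\}$. We may assume that $\varepsilon$ is at most half the radius of $B_z$. Take $0<\delta<\min\{\varepsilon,\varepsilon^2/\Lambda\}$. Induction with (II.19) gives $\tilde x^k\in B_z$ and

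$$\Phi(\tilde x^k)+\sum_{l<k}E_l\le\Lambda\Big(\|x^0-z\|+\sum_{l\le k}e_l\Big)<\varepsilon^2 .$$

Hence all strings and iterates stay within $\varepsilon$ of $z$, and $\sum_kE_k<\infty$. Claim 7 gives convergence.

Part (b) follows by applying (a) to a tail of the sequence that starts close to the cluster point.

For (c), let $z$ be the common star center. Then (II.16) holds for every projection, so

$$\|x^{k+1}-z\|^2\le(\|x^k-z\|+e_k)^2-E_k .$$

As $\sum_ke_k<\infty$, the iterates and strings are bounded and $\sum_kE_k<\infty$. Claim 7 applies again. □

## III. Illustrations

The distance to a solution cannot serve as $\Phi$, even for one parabola through $z=0$. Let $y=(t,t^2)$ with $t\neq0$ small, and let $x=y+s(-2t,1)$ with $0<s<t^2$. Then $y$ is the point of the parabola nearest to $x$, but

$$\|x\|^2=\|y\|^2-2st^2+s^2(1+4t^2)<\|y\|^2. \tag{III.1}$$

So there are points arbitrarily close to $z$ that the projection moves away from $z$.

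The logarithm in the proof can be seen on the curves $x_2=\pm x_1^a$, $x_1\ge0$, with $a>1$ rational. The radial field $(x_1,x_2)$, which underlies the convex argument, is not tangent to them. The gradient field

$$\big(x_1L(|x_1|),\ x_2L(|x_2|)\big) \tag{III.2}$$

is tangent to all of them at once. Claim 4 constructs an analogue for arbitrary subanalytic sets, and Claim 5 shows that its failure to be a gradient is harmless.

Subanalyticity cannot be replaced by infinite differentiability. Let $C_1$ be the horizontal axis and $C_2$ the graph of

$$g(t)=e^{-1/t^2}\big(2+\sin t^{-3}\big),\qquad g(0)=0. \tag{III.3}$$

Both are $C^\infty$ curves, and $C=\{0\}$. The derivative $g'$ has zeros $t\ne0$ arbitrarily close to $0$. For such a $t$, every minimizer of $s\mapsto(s-t)^2+g(s)^2$ lies near $0$, where this function is strictly convex. Its unique minimizer is therefore $s=t$. Alternating projections started at $(t,0)$ move between $(t,0)$ and $(t,g(t))$ forever. Without tameness, alternating projections can even have a continuum of cluster points [7].

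The restriction on the starting point in (a) is also needed. For the semialgebraic sets $C_1=\{0,2\}$ and $C_2=\{0,3\}$ in $\mathbb R$, alternating projections started at $2$ move between $2$ and $3$.

## IV. Applicability to Nonconvex Signal and Image Reconstruction

In [9], the perturbations serve to lower a convex function, such as total variation, by taking $v^k$ to be a normalized negative subgradient. The Theorem permits the same device with nonconvex constraints. In tomography, the hyperplanes given by the data may be combined with a finite list of admissible gray values, or with a bound on the number of neighboring pixel pairs that differ. These constraints are closed and semialgebraic, so (a) and (b) apply whenever the problem is consistent. The Theorem asserts feasibility of the limit, not its optimality.

Part (c) applies to any finite family of nonempty closed semialgebraic cones. Examples are linear subspaces, the nonnegative orthant, vectors with a bounded number of nonzero entries, and matrices of bounded rank. In particular, consider Cadzow's method [10], which alternates a truncated singular value decomposition with the orthogonal projection onto the Hankel matrices. From every initial matrix, and however ties between singular values are resolved, its iterates converge to a Hankel matrix of at most the prescribed rank, possibly zero. The same is true under summable perturbations.

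The proof also controls the residual $\operatorname{Res}(x)=\big(\sum_id(x,C_i)^2\big)^{1/2}$ used as a stopping criterion in [9]. For a fixed amalgamator and an index vector $\omega$ of length $p$ containing $i$, the Cauchy–Schwarz inequality gives

$$d(x^k,C_i)\le e_k+\sqrt{pE_k/w(\omega)}. \tag{IV.1}$$

Hence $\sum_k\operatorname{Res}(x^k)^2<\infty$ in each of the three cases of the Theorem.

## V. Summary

For a tame family of closed sets with a common point, amalgamated projection methods satisfying (I.3) converge locally to a solution under small summable perturbations. This covers all closed subanalytic sets, however singular they are and however they meet. If the sets also share a star center, convergence is global and holds for all summable perturbations, which includes the convex theorem of [9].
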